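\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\tu}{\tilde u}
\newcommand{\tr}{\tilde r}

\begin{document}
\title{The worth of an inexact augmented Lagrangian subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inexact augmented Lagrangian method works through a list of subproblems, each with a penalty $\rho_k$ and a tolerance $\delta_k$. We determine which lists suffice for linearly constrained convex optimization when the multipliers and the output may be chosen in any way. Each subproblem has an explicit worth, with main term $\min\{\sqrt{\rho_k\eps/R},\,\rho_k\eps^2/\delta_k\}$, where $R$ bounds an optimal multiplier. For problems with many constraints, and up to absolute constants, infeasibility $\eps$ and objective error $R\eps$ can be guaranteed if and only if the worths of the subproblems with $\delta_k\le R\eps$ add up to at least one. Order, adaptivity and randomization make no difference. It follows that, with bounded penalties and the fast gradient method as a black-box inner solver, the optimal number of projections is $\Theta(R^{1/4}\eps^{-5/4})$. It is attained with tolerances that increase along the iterations.
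\end{abstract}

\section{Introduction}
Convex problems with linear coupling constraints arise in predictive control, network resource allocation and signal recovery, and augmented Lagrangian (AL) methods are a standard way of solving them. Such a method has two levels. An inner solver minimizes the augmented Lagrangian with penalty $\rho_k$ up to a tolerance $\delta_k$. An outer scheme picks the next multiplier and assembles the output.

This construction has been analyzed for many outer schemes and parameter choices \cite{Roc,LanMon,NPG,Xu,BurLia,SGW}. Patrascu, Necoara and Tran-Dinh \cite{PNT} obtained two bounds for their inexact fast AL (IFAL) method. With a constant penalty it needs $\mathcal O(\eps^{-5/4})$ projections onto the primal set. With a penalty of order $1/\eps$ it needs one subproblem and $\mathcal O(\eps^{-1})$ projections. Thus the number of subproblems, their penalties and their tolerances can be exchanged for one another. To our knowledge, the terms of this exchange have been studied only for particular schemes. The lower bound for general first-order methods is $\Omega(\eps^{-1})$ \cite{OuyXu}, so it cannot tell whether the exponent $5/4$ is a defect of one algorithm.

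We ask here how much a single subproblem is worth to the best possible outer scheme. It is not clear in advance that such a number exists, since the use of a subproblem could depend on those solved before it. We show that it exists and compute it.

\medskip\noindent\textbf{Our contributions.}
Let $R$ bound an optimal multiplier, and let $M$ be the norm of the constraint matrix times the diameter of the primal set. The \emph{worth} of a subproblem at accuracy $\eps$ is
\begin{equation}\label{worth}
w_\eps(\rho,\delta)=\max\left\{\frac{\eps^2}{M^2},\ \min\left\{\sqrt{\frac{\rho\eps}{R}},\ \frac{\rho\eps^2}{\delta}\right\}\right\},
\end{equation}
and only subproblems with $\delta=\mathcal O(R\eps)$ are counted.
\begin{itemize}
\item[$(a)$] A total worth above an absolute constant suffices for infeasibility $\eps$ and objective error $R\eps$. We give a simple method for nondecreasing penalties (Theorem \ref{th:mono}) and a second one for penalties in any order (Theorem \ref{th:any}).
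\item[$(b)$] When there are many constraints, a total worth above an absolute constant is also necessary. This holds for linear programs, and for randomized schemes that choose $\rho_k$ and $\delta_k$ adaptively (Theorem \ref{th:lower}).
\item[$(c)$] For bounded penalties, the optimal number of projections is $\Theta(R^{1/4}\eps^{-5/4})$ under the optimality criterion of \cite{PNT} (Theorems \ref{th:cost} and \ref{th:costlower}). The lower bound needs only of order $\eps^{-3/4}$ constraints, a threshold that is sharp up to a logarithm. For deterministic schemes it also holds for the actual fast gradient iterates, started from unfavorable points (Theorem \ref{th:real}).
\end{itemize}

\noindent\textbf{Paper organization.}
Section 2 describes the problem and the oracle model. Sections 3 and 4 present the two methods, and Section 5 proves the lower bounds. Section 6 relates the results to earlier work.

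\medskip\noindent\textbf{Notations.}
Vector norms are Euclidean unless indicated, $\norm G$ is the spectral norm, and $e_i$ is the $i$th coordinate vector.

\section{Problem formulation and preliminaries}
The problem under study is
\begin{equation}\label{problem}
f^*=\min\{f(u):\ u\in U,\ r(u)=0\},\qquad r(u)=Gu+g,
\end{equation}
where $0\neq G\in\rset^{m\times n}$ and $g\in\rset^m$.

\begin{assumption}
\begin{enumerate}
\item[$(i)$] The problem is feasible, and $U$ is convex and compact with diameter at most $D$.
\item[$(ii)$] Some $x^*$ with $\norm{x^*}\le R$ satisfies $f^*\le f(u)+\ip{x^*}{r(u)}$ for all $u\in U$.
\item[$(iii)$] The function $f$ is convex on $\rset^n$ and $\nabla f$ is $L_f$-Lipschitz.
\end{enumerate}
\end{assumption}

Worst cases are taken over all problems with given $m,D,R,L_f$ and $\norm G$, the dimension $n$ being free. With $M=\norm GD$ we have
\begin{equation}\label{basic}
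\norm{r(u)}\le M,\qquad f(u)-f^*\ge-R\norm{r(u)}\qquad\forall u\in U.
\end{equation}

\begin{definition}
A point $u\in U$ is $(\eta,\eps)$-optimal if $f(u)-f^*\le\eta$ and $\norm{r(u)}\le\eps$. It is $\eps$-optimal if it is $(\eps,\eps)$-optimal.
\end{definition}

The second notion is the one used in \cite{PNT}. The choice $\eta=R\eps$ is invariant under scaling of $f$, and by \eqref{basic} it gives $|f(u)-f^*|\le R\eps$.

The augmented Lagrangian and its dual function are
\[
\LL_\rho(u,x)=f(u)+\ip x{r(u)}+\frac\rho2\norm{r(u)}^2,\qquad d_\rho(x)=\min_{u\in U}\LL_\rho(u,x).
\]
The function $d_\rho(x)$ is concave in $x$, nondecreasing in $\rho$, and at most $f^*$. A \emph{call} is a triple $(x,\rho,\delta)$ with $\rho,\delta>0$. An \emph{answer} to it is any $\tu\in U$ with
\begin{equation}\label{answer}
\LL_\rho(\tu,x)-d_\rho(x)\le\delta.
\end{equation}
By convexity, \eqref{answer} follows from the stronger test
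\begin{equation}\label{gap}
\max_{u\in U}\ \ip{\nabla_u\LL_\rho(\tu,x)}{\tu-u}\le\delta.
\end{equation}
Our upper bounds assume only \eqref{answer}, while our lower bounds hold even under \eqref{gap}.

\begin{definition}
A solver is any rule that returns answers to calls, possibly depending on earlier calls. An outer scheme knows $f,G,g,D,R,L_f$ and accesses $U$ only through a solver. It makes finitely many calls, chosen adaptively and possibly at random, and then outputs a point of $\rset^n$.
\end{definition}

The sequence $(\rho_k,\delta_k)$ is called the \emph{schedule}. Its total worth up to tolerance $t$ is
\[
W_\eps(t)=\sum_{k:\ \delta_k\le t}w_\eps(\rho_k,\delta_k).
\]
Let $L_\rho=L_f+\rho\norm G^2$. From any starting point in $U$, $J$ steps of the projected fast gradient method minimize $\LL_\rho(\cdot,x)$ to within $2L_\rho D^2/(J+1)^2$ \cite[Theorem 4.4]{BecTeb}. As in \cite{PNT}, we therefore charge a call
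\begin{equation}\label{price}
\left\lceil D\sqrt{2L_\rho/\delta}\,\right\rceil
\end{equation}
projections onto $U$.

Both of our methods rest on the following variant of the inexact oracle inequalities in \cite{DGN,PNT}. It bounds a dual function whose penalty is smaller than that of the call.

\begin{lemma}\label{lem:oracle}
Let $\tu$ answer $(x,\rho,\delta)$, let $\tr=r(\tu)$, and let $\kappa\in(0,1]$. Then
\[
f(\tu)+\ip x\tr+\Big(1-\frac\kappa2\Big)\rho\norm\tr^2\le d_{\kappa\rho}\big(x+(1-\kappa)\rho\tr\big)+\frac\delta\kappa.
\]
\end{lemma}

\begin{proof}
For $u\in U$, comparing $\tu$ with $(1-\kappa)\tu+\kappa u$ gives
\[
\LL_\rho(\tu,x)-\delta\le(1-\kappa)\LL_\rho(\tu,x)+\kappa\LL_\rho(u,x)-\frac\rho2\kappa(1-\kappa)\norm{r(u)-\tr}^2.
\]
Collect the terms $\LL_\rho(\tu,x)$, divide by $\kappa$, expand the square and minimize over $u$.
\end{proof}

\section{Damped inexact fast augmented Lagrangian method}
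In this section the penalties are nondecreasing. Like IFAL, our method controls a smoothed duality gap in the manner of \cite{Nes}. When a subproblem is too inaccurate for full acceleration, the momentum is damped, as in the intermediate gradient method \cite{DGN2}. The error allowance $T_k$ grows with the iterations, because an infeasible iterate has a penalty term that can absorb errors. The method does not use $R$.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{D-IFAL$(\eta,\eps)$ Algorithm}

\textbf{Initialization:} Set $A_0=0$, $x^0=v^0=0$ and $u^0=0$ (this point has weight zero).

\textbf{Iterations:} For $k=1,2,\dots$, given $(\rho_k,\delta_k)$:
\begin{enumerate}
\item Set $T_k=\eta+\eps^2A_{k-1}/2$. If $\delta_k>T_k/4$, skip the call and keep $A,u,v,x$ unchanged.
\item Let $\bar a_k>0$ solve $\bar a_k^2=\rho_k(A_{k-1}+\bar a_k)$. Set $a_k=\min\{\bar a_k,\rho_kT_k/(2\delta_k)\}$ and $B_k=a_k^2/\rho_k$. If $a_k<T_k/M^2$, reset $a_k=B_k=T_k/M^2$.
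\item Set $\hat x^k=(1-a_k/B_k)x^{k-1}+(a_k/B_k)v^{k-1}$. Get an answer $\tu^k$ to $(\hat x^k,\rho_k,\delta_k)$.
\item With $\tr^k=r(\tu^k)$, set $A_k=A_{k-1}+a_k$, $v^k=v^{k-1}+a_k\tr^k$, and
\[
u^k=\frac{A_{k-1}u^{k-1}+a_k\tu^k}{A_k},\qquad x^k=\Big(1-\frac{B_k}{A_k}\Big)x^{k-1}+\frac{B_k}{A_k}\Big(\hat x^k+\frac{\rho_k}2\tr^k\Big).
\]
\item If $\norm{r(u^k)}\le\eps$, \textbf{stop}. Return $u^k$ if $A_{k-1}=0$. Otherwise return a point $\hat u$ of the segment $[u^{k-1},u^k]$ with $\norm{r(\hat u)}=\eps$.
\end{enumerate}
}}
\end{center}

Note that $v^k=A_kr(u^k)$. We define the scaled smoothed gap by $E_0=0$ and
\[
E_k=A_k\big(f(u^k)-d_{\rho_k/2}(x^k)\big)+\tfrac12\norm{v^k}^2.
\]

\begin{lemma}\label{lem:gap}
Every call that is not skipped satisfies
\begin{equation}\label{step}
A_{k-1}f(u^{k-1})+a_kf(\tu^k)+\tfrac12\norm{v^k}^2-A_kd_{\rho_k/2}(x^k)\le E_{k-1}+a_kT_k.
\end{equation}
Moreover, $E_k\le\eta A_k+\eps^2A_k^2/4$ for all $k$.
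\end{lemma}

\begin{proof}
Drop the index $k$ from the parameters of the step. Write $A,x,v$ for the old variables and $d=d_{\rho/2}$. Without the reset we have $\rho\le a\le\bar a$, so $a\le B\le A+a$. This also holds after a reset.

By definition, $d(x)\le f(\tu)+\ip x\tr+\frac\rho4\norm\tr^2$. Concavity of $d$ and Lemma \ref{lem:oracle} with $\kappa=1/2$ now give
\begin{align*}
A_kd(x^k)&\ge Ad(x)-(B-a)d(x)+Bd\big(\hat x+\tfrac\rho2\tr\big)\\
&\ge Ad(x)+af(\tu)+a\ip v\tr+\tfrac{B\rho}2\norm\tr^2-2B\delta.
\end{align*}
Since the penalties are nondecreasing, the left side of \eqref{step} is at most
\[
E_{k-1}+2B\delta+\tfrac12(a^2-B\rho)\norm\tr^2.
\]
Without the reset, the last two terms sum to $2a^2\delta/\rho\le aT$. With it, they sum to at most $2a\delta+a^2M^2/2\le aT$. This proves \eqref{step}.

By convexity of $f$, it follows that $E_k\le E_{k-1}+a_kT_k$. A skipped call cannot increase $E_k$. The last claim follows by induction, since $T_k$ is the derivative at $A_{k-1}$ of the convex function $\eta A+\eps^2A^2/4$.
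\end{proof}

\begin{theorem}\label{th:mono}
Let $0<\eta\le R\eps$ and let the penalties be nondecreasing. Then the output of D-IFAL is $(\eta,\eps)$-optimal, and the algorithm has stopped by the time that
\[
\sum_{k:\ \delta_k\le\eta/4}\min\{1,w_\eps(\rho_k,\delta_k)\}\ \ge\ 6+5\ln\Big(3+\frac{2R\eps}\eta\Big).
\]
For $\eta=R\eps$ the right side is less than $15$.
\end{theorem}

\begin{proof}
Suppose that the algorithm stops at call $k$, and put $A=A_{k-1}$. The function
\[
\phi(t)=A\big(f(u^{k-1})-f^*\big)+t\big(f(\tu^k)-f^*\big)+\tfrac12\norm{v^{k-1}+t\tr^k}^2
\]
is convex. Since $d_\rho\le f^*$, it is at most $E_{k-1}+tT_k$ at $t=0$ and, by \eqref{step}, at $t=a_k$. Hence, on $[0,a_k]$,
\[
\phi(t)\le E_{k-1}+tT_k\le\eta(A+t)+\eps^2(A+t)^2/4.
\]
If $A=0$, the first inequality gives $f(u^k)-f^*\le\eta$. Otherwise $\norm{r(u^{k-1})}>\eps$, so $\hat u$ exists and equals $(Au^{k-1}+t\tu^k)/(A+t)$ for some $t\in[0,a_k]$. For this $t$ we have $\phi(t)\ge(A+t)(f(\hat u)-f^*)+\eps^2(A+t)^2/2$. Thus $f(\hat u)-f^*\le\eta$.

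Next, suppose that the algorithm has not stopped after call $k$ and that $A_k>0$. Then $s=\norm{r(u^k)}>\eps$. Lemma \ref{lem:gap} and \eqref{basic} give $-Rs+A_ks^2/2\le\eta+A_ks^2/4$. Therefore
\begin{equation}\label{Abound}
A_k<4(\eta+R\eps)/\eps^2\le8R/\eps,\qquad T_{k+1}<3\eta+2R\eps.
\end{equation}
Consider a call $j\le k$ with $\delta_j\le\eta/4$, and put $w=\min\{1,w_\eps(\rho_j,\delta_j)\}$. This call is not skipped, and
\begin{equation}\label{growth}
a_j\ge\bar a_j\quad\Longrightarrow\quad\sqrt{A_j}-\sqrt{A_{j-1}}\ge\frac{\bar a_j}{2\sqrt{A_{j-1}+\bar a_j}}=\frac{\sqrt{\rho_j}}2.
\end{equation}
If $w\le\eps^2/M^2$, then $a_j\ge T_j/M^2$ gives $T_{j+1}/T_j\ge1+w/2$. Otherwise $w$ is at most the inner minimum in \eqref{worth}. In that case, either $a_j\ge\rho_jT_j/(2\delta_j)$ and $T_{j+1}/T_j\ge1+w/4$, or \eqref{growth} applies. So the call raises $\ln T$ by at least $w/5$, or raises $\sqrt A$ by at least $\frac w2\sqrt{R/\eps}$. By \eqref{Abound}, these numbers $w$ sum to less than $5\ln(3+2R\eps/\eta)+2\sqrt8$.
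\end{proof}

We now count projections for a constant penalty. Define
\begin{equation}\label{C}
C(\rho)=\frac D\eps\sqrt{\frac{L_\rho}\rho}\,\Big(\frac R{\rho\eps}\Big)^{1/4}.
\end{equation}

\begin{theorem}\label{th:cost}
Let $R\ge1$, $\rho_k=\rho\le1/\eps$ and $\delta_k=\rho\eps^2k/32$. Then D-IFAL$(\eps,\eps)$ returns an $\eps$-optimal point after at most $43\,C(\rho)+7\sqrt{R/(\rho\eps)}$ projections.
\end{theorem}

\begin{proof}
We show by induction that $\sqrt{A_k}\ge k\sqrt\rho/2$. Put $s=\sqrt\rho+\sqrt{A_{k-1}}$. Then $\bar a_k\le\sqrt\rho\,s$, and $T_k\ge\eps^2(\rho+A_{k-1})/2\ge\eps^2s^2/4$. Hence
\[
\frac{T_k}4\ge\frac{\rho T_k}{4\bar a_k}\ge\frac{\eps^2\sqrt\rho\,s}{16}\ge\frac{\rho\eps^2(k+1)}{32}\ge\delta_k.
\]
So the call is not skipped and $a_k\ge\bar a_k$, and \eqref{growth} completes the induction. By \eqref{Abound}, the number of calls is $K\le1+2\sqrt{8R/(\rho\eps)}\le7\sqrt{R/(\rho\eps)}$. Summing \eqref{price} gives at most
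\[
K+\frac{8D}\eps\sqrt{\frac{L_\rho}\rho}\sum_{k=1}^Kk^{-1/2}\le K+16\sqrt7\,C(\rho).\qedhere
\]
\end{proof}

\section{Inexact fast augmented Lagrangian method for arbitrary schedules}
The proof of Lemma \ref{lem:gap} fails when the penalty drops, because a lower bound on $d_\rho$ is not one on $d_{\rho'}$ for $\rho'<\rho$. We therefore store the dual bounds from different calls separately, and let later calls take them over a little at a time.

A \emph{pool} is a triple $p=(b_p,y_p,h_p)$, with weight $b_p\ge0$, multiplier $y_p\in\rset^m$ and stiffness $h_p>0$. Its value is
\[
V(p)=b_p\,d_{h_p^2b_p}(y_p)\le b_pf^*.
\]
We keep a finite family of pools, initially empty. Each answer $\tu^j$ receives a weight $a_j\ge0$, and we put
\[
A=\sum_ja_j,\quad v=\sum_ja_jr(\tu^j),\quad\Phi=\sum_ja_jf(\tu^j),\quad E=\Phi+\tfrac12\norm v^2-\sum_pV(p).
\]
A \emph{step} with parameters $(\rho,\delta)$ is specified by numbers $a\ge0$ and $F_p\in[0,b_p]$ with $B=a+\sum_pF_p>0$. It calls the solver at $\hat x=(av+\sum_pF_py_p)/B$ and gives weight $a$ to the answer $\tu$. With $\tr=r(\tu)$, it replaces each pool $p$ by $p^+$ and adds a pool $p^{\rm new}$, where
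\[
p^+=\big(b_p-F_p,\ y_p+h_p^2F_p\tr,\ h_p\big),\qquad p^{\rm new}=\Big(B,\ \hat x+\tfrac{63}{64}\rho\tr,\ \tfrac18\sqrt{\rho/B}\Big).
\]
The weights of the pools always sum to $A$.

\begin{lemma}\label{lem:pool}
If $a+\sum_ph_pF_p\le\sqrt{B\rho}$, then the step increases $E$ by at most $64B\delta$.
\end{lemma}

\begin{proof}
For $b_p>0$, evaluate the function minimized in $V(p)$ at $(F_p\tu+(b_p-F_p)u)/b_p$. Using convexity of $f$ and minimizing over $u\in U$, we get
\[
V(p)-V(p^+)\le F_p\big(f(\tu)+\ip{y_p}\tr\big)+\tfrac12h_p^2F_p^2\norm\tr^2.
\]
Thus $E$ increases by at most
\[
B\big(f(\tu)+\ip{\hat x}\tr\big)+\tfrac12\Big(a^2+\sum_ph_p^2F_p^2\Big)\norm\tr^2-V(p^{\rm new}).
\]
The hypothesis gives $a^2+\sum_ph_p^2F_p^2\le B\rho$. Now apply Lemma \ref{lem:oracle} with $\kappa=1/64$.
\end{proof}

The pools are arranged in stacks indexed by $i=0,1,\dots$, one for each degree of damping. Lay the pools of stack $i$ along $[0,\infty)$, newest first, as consecutive intervals of lengths $b_p$. The \emph{profile} $\chi_i(s)$ is the stiffness of the pool covering $s$, and it equals $1$ beyond the last pool. To \emph{draw} $[0,S]$ means to let $F_p$ be the length of the overlap of pool $p$ with $[0,S]$, and $a$ the uncovered length. Pools in other stacks have $F_p=0$. For these choices,
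\[
B=S,\qquad a+\sum_ph_pF_p=\int_0^S\chi_i(s)\,ds.
\]

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{S-IFAL$(R,\eps)$ Algorithm}

\textbf{Initialization:} All stacks are empty. Set $\eta=R\eps$ and $H_i=4^{-i}R/\eps$.

\textbf{Iterations:} For each $(\rho,\delta)$ of the schedule with $\delta\le\eta/512$:
\begin{enumerate}
\item Take the least $i\ge0$ with $\sqrt{H_i}\le\eta\sqrt\rho/(1024\delta)$, and set $q=\sqrt{H_i\rho}$.
\item If $\int_0^{H_i}\chi_i>q/2$, find $S\in(0,H_i)$ with $\int_0^S\chi_i=\sqrt{S\rho}/2$, and draw $[0,S]$.
\item Otherwise draw $[0,H_i]$, and then increase $a$ (hence also $B$) by $q/2$.
\item Perform the step and put the new pool at the front of stack $i$.
\end{enumerate}
\textbf{Return} $\bar u=A^{-1}\sum_ja_j\tu^j$.
}}
\end{center}

The number $S$ in Step 2 exists by continuity, since $\chi_i$ is bounded.

\begin{theorem}\label{th:any}
Let a finite schedule, in any order, satisfy $W_\eps(R\eps/512)\ge2^{17}$. Then a deterministic outer scheme following it returns an $(R\eps,\eps)$-optimal point, for every problem and every solver.
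\end{theorem}

\begin{proof}
We use only the calls with $\delta\le\eta/512$, where $\eta=R\eps$. It suffices to reach
\begin{equation}\label{target}
A\ge4R/\eps,\qquad\Phi+\tfrac12\norm v^2-Af^*\le\eta A.
\end{equation}
Indeed, then $f(\bar u)-f^*+\frac A2\norm{r(\bar u)}^2\le R\eps$. By \eqref{basic}, the number $t=\norm{r(\bar u)}/\eps$ satisfies $2t^2-t\le1$, so $t\le1$.

If there are at least $4M^2/\eps^2$ such calls, make each at $\hat x=v$, with weight $a=\eta/M^2$. Since $f(\tu)+\ip v\tr\le f^*+\delta$, the quantity $\Phi+\frac12\norm v^2-Af^*$ grows by at most $a\delta+a^2M^2/2\le a\eta$ per call. This gives \eqref{target}.

Otherwise the inner minima in \eqref{worth} sum to at least $2^{16}$, and we run S-IFAL. By minimality of $i$, each call has
\[
q\ge\min\Big\{\sqrt{H_0\rho},\ \frac{\eta\rho}{2048\,\delta}\Big\}\ge2^{-11}H_0\min\Big\{\sqrt{\frac{\rho\eps}R},\ \frac{\rho\eps^2}\delta\Big\}.
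\]
So the sum $Q$ of the numbers $q$ is at least $32H_0$. Both kinds of step satisfy the hypothesis of Lemma \ref{lem:pool}, and they have $B\le H_i+q/2$. Since $H_i\delta\le q\eta/1024$ and $\delta\le\eta/512$, we get $64B\delta\le q\eta/8$. Hence $E\le\eta Q/8$ at the end.

To bound $A$ from below, put
\[
\Theta_i=\int_0^{H_i}\frac{\chi_i(s)}{2\sqrt s}\,ds,\qquad\Psi=A-2\sum_{i\ge0}\sqrt{H_i}\,\Theta_i.
\]
Initially $\Psi=-8H_0/3$. In Step 2 the profile changes only on $[0,S]$. This interval contributed at least $\sqrt\rho/4$ to $\Theta_i$, and it now contributes $\sqrt\rho/8$. In Step 3 the new pool covers $[0,H_i]$, so afterwards $\Theta_i\le\sqrt\rho/8$, while $A$ grows by at least $q/2$. In both cases $\Psi$ grows by at least $q/4$. Thus
\[
A\ge Q/4-8H_0/3\ge Q/6\ge4H_0.
\]
It follows that $E\le\eta A$. Since $\sum_pV(p)\le Af^*$, we obtain \eqref{target}.
\end{proof}

\section{Lower complexity bounds}
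The hard problems are linear programs over a random polytope. Hiding the signs of coordinates goes back to \cite{NemYud}, and a distributional version appears in \cite{BGP}. Sparse approximate minimizers over a simplex are used for lower bounds in \cite{Jag}. Here the costs of the vertices are hidden as well, which limits what even a very accurate call can reveal.

\begin{theorem}\label{th:lower}
Let $\eps\le M/40$. There is a random problem with linear $f$, and a solver satisfying \eqref{gap}, such that every outer scheme obeys
\[
\Pr\big[\text{the output is }(R\eps,\eps)\text{-optimal}\big]\le5\cdot10^4\ \mathbb E\sum_{k:\ \delta_k\le8R\eps}\max\Big\{w_\eps(\rho_k,\delta_k),\ \frac1m\Big\}.
\]
\end{theorem}

\begin{proof}
\emph{The problem.} Put
\[
N=\min\big\{m,\lfloor(M/(40\eps))^2\rfloor\big\},\qquad\sigma=5\eps\sqrt N\le M/8,\qquad\Gamma=2R\eps.
\]
For $u=(u_1,u_2,u_3)\in\rset^m\times\rset\times\rset^2$, let $r(u)=(M/D)u_1$ and $f(u)=(32\Gamma/D)u_2$. Write $[r,\varphi]$ for the point with residual $r$, objective value $\varphi$ and $u_3=0$.

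Each coordinate $i\le N$ has $4N$ \emph{cells}. Half of them are blank. The others, called \emph{live}, correspond to the points
\[
[s\sigma e_i,\,-j\Gamma/N],\qquad s=\pm1,\quad j=1,\dots,N.
\]
Choose one cell for each coordinate, uniformly and independently. The points of the chosen live cells are the \emph{hidden points}. Independently choose $\omega$ uniformly on the circle of radius $D/8$ in $\rset^2$. Let $U$ be the convex hull of the hidden points, the $2N$ \emph{decoys} $[\pm\sigma e_i,3\Gamma]$, and $u^*=(0,0,\omega)$. Its diameter is at most $D/4+D/8+D/8=D/2$.

Let $s_i$ be the sign of the chosen cell, with $s_i=1$ for a blank one, and put $\bar s=\sum_{i\le N}s_ie_i$. For $x^*=(\Gamma/\sigma)\bar s$, the function $f+\ip{x^*}r$ is nonnegative at all generators of $U$. Hence $f^*=f(u^*)=0$, and $x^*$ is a multiplier of norm $2R/5$.

No point with $u_3=0$ is $(R\eps,\eps)$-optimal. Indeed, such a point of $U$ is a convex combination of hidden points and decoys. If the decoys have total weight $\beta$, then $f(u)\ge(4\beta-1)\Gamma$. So $f(u)\le R\eps$ forces $\beta\le3/8$, and then
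\[
\norm{r(u)}\ge\ip{\bar s}{r(u)}/\sqrt N\ge(1-2\beta)\sigma/\sqrt N>\eps.
\]

\emph{The solver.} The solver inspects cells one at a time. An inspection is a \emph{hit} if the cell is a chosen one. The decoys and the points hit so far are called \emph{known}.

For a call $(x,\rho,\delta)$ with $\delta\ge4\Gamma$, nothing is inspected. Otherwise give the live cell of $[r,\varphi]$ the \emph{score} $\varphi+\ip xr$, and set
\[
q=\Big\lceil\min\big\{2\rho\sigma^2/\delta,\ \sqrt{\rho\sigma^2N/\Gamma}\big\}\Big\rceil.
\]
List the uninspected live cells of nonpositive score by increasing score, with a fixed rule for ties. Inspect them until $q$ new hits occur, the last one at score $z$. Then continue through the listed cells of score less than
\[
\zeta=z+\max\{0,\ \rho\sigma^2/q-\delta/2\}.
\]
The solver \emph{gives up} if it gets fewer than $q$ new hits, or if $\zeta>0$. From then on it returns exact minimizers over $U$ and inspects nothing. Until then, it returns the minimizer $\tu$ of least norm of $\LL_\rho(\cdot,x)$ over the convex hull of the known points.

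\emph{The answers satisfy \eqref{gap}.} Put $\tr=r(\tu)$ and $y=x+\rho\tr$. Consider the linear function
\[
\ell(u)=\ip{\nabla_u\LL_\rho(\tu,x)}u=f(u)+\ip y{r(u)}.
\]
By optimality, $\ell(\tu)$ is the minimum of $\ell$ over the known points, and it is attained by every known point with positive weight in $\tu$.

Suppose that $\delta\ge4\Gamma$, and let $Y=\sigma\max_{i\le N}|y_i|$. The decoys give $\ell(\tu)\le3\Gamma-Y$, while $\ell\ge-\Gamma-Y$ on $U$. So \eqref{gap} holds.

Now let $\delta<4\Gamma$. The first $q$ new hits lie in distinct coordinates, and $\norm\tr_1\le\sigma$. So one of these coordinates has $|\tr_i|\le\sigma/q$, and
\begin{equation}\label{level}
\ell(\tu)\le z+\rho\sigma^2/q\le\zeta+\delta/2<2\Gamma.
\end{equation}
It remains to show that $\ell\ge\zeta$ at the generators that are not known. We have $\ell(u^*)=0\ge\zeta$. Let $p=[s\sigma e_i,\varphi]$ be a hidden point that has not been hit. Its score is at least $\zeta$, so $\ell(p)\ge\zeta$ if $s\tr_i\ge0$. If $s\tr_i<0$, then the decoy $[-s\sigma e_i,3\Gamma]$ has positive weight in $\tu$. Hence $3\Gamma-s\sigma y_i=\ell(\tu)$, and \eqref{level} gives
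\[
\ell(p)=\varphi+s\sigma y_i\ge2\Gamma-\ell(\tu)>0\ge\zeta.
\]

\emph{Counting the hits.} Until the solver gives up, the run depends only on the random seed of the scheme and on the outcomes of the inspections. In particular it is independent of $\omega$. If the solver never gives up, an output with $u_3\ne0$ therefore lies in $U$ with probability zero. So the probability of success is at most the probability $\pi$ of giving up.

Given the history, the chosen cell of a coordinate not yet hit is uniform among its uninspected cells, which include the $2N$ blank ones. An inspection in such a coordinate is thus a hit with conditional probability between $1/(4N)$ and $1/(2N)$. Let $I$ count these inspections and let $Z$ count the hits. Then $\mathbb EI\le4N\,\mathbb EZ$.

When the solver gives up, all live cells of nonpositive score have been inspected. Each coordinate has at least $N$ of them, namely those with $sx_i\le0$. So each coordinate has been hit or has contributed at least $N$ to $I$. Consequently
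\begin{equation}\label{giveup}
N\pi\le\mathbb EZ+\mathbb EI/N\le5\,\mathbb EZ.
\end{equation}

Within one call, the inspections after the $q$th hit involve at most $2N(1+(\zeta-z)N/\Gamma)$ cells. They yield at most $1+(\zeta-z)N/\Gamma$ hits in expectation. By the choice of $q$, either $\zeta=z$ or $(\zeta-z)N/\Gamma\le\rho\sigma^2N/(q\Gamma)\le q$. So the expected number of hits in the call, given the past, is at most
\[
2q+1\le3+100N\min\big\{\rho\eps^2/\delta,\ \sqrt{\rho\eps/R}\big\}\le10^4N\max\{w_\eps(\rho,\delta),1/m\}.
\]
Here we used $1/N\le\max\{1/m,\,3200\,\eps^2/M^2\}$. Summing over the calls with $\delta<4\Gamma=8R\eps$ and applying \eqref{giveup} proves the theorem.
\end{proof}

Theorems \ref{th:any} and \ref{th:lower} together determine the best accuracy of every schedule.

\begin{corollary}\label{cor}
For a finite nonempty schedule, let $\hat\eps=\inf\{\eps>0:W_\eps(R\eps)\ge1\}$. There are absolute constants $c_1,c_2>0$ with the following properties.
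\begin{enumerate}
\item[$(i)$] If $\eps>c_1\hat\eps$, some scheme following the schedule always returns an $(R\eps,\eps)$-optimal point.
\item[$(ii)$] If $\eps<c_2\hat\eps$, $\eps\le M/40$ and $m\ge M^2/\eps^2$, no such scheme does so with probability at least $1/2$ for every problem and solver.
\end{enumerate}
\end{corollary}

\begin{proof}
For $t\ge1$ we have $w_{t\eps}\ge\sqrt t\,w_\eps$. So $c_1=2^{34}$ gives $W_\eps(R\eps/512)\ge2^{17}$, and $c_2=10^{-10}$ gives $W_\eps(8R\eps)<10^{-5}$. In case $(ii)$ we also have $1/m\le w_\eps$.
\end{proof}

For example, fix $R$ and $M$, and take $K$ calls with $\rho_k=k^\alpha$ and $\delta_k=k^{-\beta}$, where $\alpha\ge0$ and $\beta>0$. Comparing the terms of $W_\eps$ with those for $k=\lceil K/2\rceil$ and $k=K$ shows that $\hat\eps$ has order $K^{-\min\{\beta,\ \alpha+2,\ (\alpha+\beta+1)/2\}}$.

We turn to projections. For a penalty bound $\bar\rho$, define
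\[
P_0=\max\Big\{1,\ D\sqrt{\frac{L_f}{8R\eps}}\Big\},\qquad C_*=\min\Big\{C(\bar\rho),\ P_0m,\ \frac{P_0M^2}{\eps^2}\Big\}.
\]

\begin{theorem}\label{th:costlower}
Let $R\ge1$ and $\eps\le M/40$. Suppose that an outer scheme uses penalties at most $\bar\rho$, and returns an $\eps$-optimal point with probability at least $1/2$ for every problem and solver. Then, for some problem and solver, its expected total charge \eqref{price} is at least $10^{-5}C_*$.
\end{theorem}

\begin{proof}
A call is charged at least $P=\max\{1,D\sqrt{L_\rho/\delta}\}$. Bounding a minimum by a geometric mean, we get
\[
\min\Big\{\sqrt{\frac{\rho\eps}R},\ \frac{\rho\eps^2}\delta\Big\}\le\Big(\frac{\rho\eps}R\Big)^{1/4}\eps\sqrt{\frac\rho\delta}\le\frac P{C(\rho)}\le\frac P{C(\bar\rho)}.
\]
If $\delta\le8R\eps$, then also $P\ge P_0$. Hence such a call satisfies
\begin{equation}\label{rate}
\max\{w_\eps(\rho,\delta),1/m\}\le P/C_*.
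\end{equation}
An $\eps$-optimal point is $(R\eps,\eps)$-optimal, so Theorem \ref{th:lower} applies.
\end{proof}

Fix $\bar\rho,D,R,\norm G$ and $L_f>0$, and let $\eps\to0$. Then $C_*=C(\bar\rho)$ as soon as $m$ exceeds a constant multiple of $\eps^{-3/4}$. In this range, Theorems \ref{th:cost} and \ref{th:costlower} agree up to an absolute factor.

\begin{remark}
The threshold on $m$ is sharp up to a logarithm, by a standard cutting-plane argument (compare \cite{NOR,Xu2}). Let $Y_0$ be the ball of radius $R+1$ about the origin of $\rset^m$. Make call $k$ at the centroid $x_k$ of $Y_{k-1}$, with $\delta=\eps/2$, and set $Y_k=\{y\in Y_{k-1}:\ip{r(\tu^k)}{y-x_k}\ge0\}$. If $r(\tu^k)=0$, then $\tu^k$ is $\eps$-optimal. Otherwise the volume is multiplied by at most $1-1/e$ \cite{Gru}.

Put $t=\eps/(4(R+1)M)$. After $K=\mathcal O(m\ln(1/t))$ calls, every set $(1-t)y+tY_0$ with $y\in Y_0$ contains a discarded point. The $M$-Lipschitz function $y\mapsto\min_k\{f(\tu^k)+\ip y{r(\tu^k)}\}$ is at most $f^*+\eps/2$ at discarded points, so it is at most $f^*+\eps$ on $Y_0$. By the minimax theorem, some convex combination $\bar u$ of the answers satisfies $f(\bar u)+(R+1)\norm{r(\bar u)}\le f^*+\eps$. This point is $\eps$-optimal by \eqref{basic}. Up to a logarithm, the optimal charge therefore has order $\min\{m\eps^{-1/2},\eps^{-5/4}\}$.
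\end{remark}

One might suspect that \eqref{price} overcharges the subproblems of our hard instances. We finally show that the projections can really be spent. Consider schemes that choose $(x_k,\rho_k,J_k)$ and receive the $J_k$th iterate of
\begin{equation}\label{fgm}
y_j=z_j+\beta_j(z_j-z_{j-1}),\qquad z_{j+1}=\Pi_U\big(y_j-\nabla_u\LL_{\rho_k}(y_j,x_k)/L_{\rho_k}\big).
\end{equation}
Here $\Pi_U$ is the projection, the coefficients $\beta_j\in[0,1]$ are fixed, and the scheme does not choose the starting point $z_{-1}=z_0\in U$. This covers the method of \cite{BecTeb}.

\begin{theorem}\label{th:real}
Let $R\ge1$ and $\eps\le M/40$. Take a deterministic scheme of this kind, with $\rho_k\le\bar\rho$, $J_k\ge1$ and $\sum_kJ_k\le10^{-6}C_*$. Then, for some problem and some starting points, its output is not $\eps$-optimal.
\end{theorem}

\begin{proof}
Put $K=\lceil10^{-6}C_*\rceil$, $\lambda=D/4$ and $\Lambda=2\lambda L_{\bar\rho}$. Add variables $(p,t)\in\rset^K\times\rset$ to the problem of Theorem \ref{th:lower}. Keep the residual $r(u)$ and take the objective $f(u)+\Lambda t$.

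Let $\theta_J\in[1,J^2]$ be the distance covered in $J$ steps of \eqref{fgm} when each gradient step is the same unit vector and there is no projection. Set
\[
\alpha_k=L_{\rho_k}/\theta_{J_k},\qquad\delta_k=\alpha_k\lambda^2.
\]
Simulate the scheme as follows. Pass $(x_k,\rho_k,\delta_k)$ to the solver of Theorem \ref{th:lower}, and hand back $b_k=(\tu^k,\lambda e_k,0)$. At the end, keep the first block of the output. These calls have $P\le4J_k$. By \eqref{rate} and Theorem \ref{th:lower}, the simulation succeeds with probability at most $1/5$. Fix a set $U$ on which it fails.

Since $\alpha_k\le L_{\bar\rho}$, there is $\tau_k\in(0,\lambda]$ with $\Lambda\tau_k=\alpha_k(\lambda^2+\tau_k^2)$. Put $c_k=(0,\lambda e_k,\tau_k)$. Let $\widehat U$ be the convex hull of $U\times\{(0,0)\}$ and of the segments $S_k=[b_k,b_k+c_k]$. Its squared diameter is at most $D^2/4+9\lambda^2<D^2$. On $\widehat U$ we have $u\in U$ and $t\ge0$. So $f^*$ and $x^*$ are unchanged, and an $\eps$-optimal point has an $\eps$-optimal first block.

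It remains to check that \eqref{fgm} on $\widehat U$, started at $b_k+c_k$, ends at $b_k$. Along the line through $S_k$ the gradient is the constant vector $\gamma=(\xi,0,\Lambda)$, where $\xi=\nabla_u\LL_{\rho_k}(\tu^k,x_k)$. The vector
\[
\psi=\gamma-\alpha_kc_k=(\xi,\ -\alpha_k\lambda e_k,\ \Lambda-\alpha_k\tau_k)
\]
is orthogonal to $c_k$, and its last entry is nonnegative. On $S_k$, the function $\ip\psi\cdot$ equals $\ip\xi{\tu^k}-\delta_k$. By \eqref{gap}, it is at least this large at all other generators of $\widehat U$. Thus $-\psi$ is normal to $\widehat U$ at every point of $S_k$.

A projected gradient step from a point $y$ of the line therefore gives $y-(\alpha_k/L_{\rho_k})c_k$, whenever this point lies in $S_k$. The iterates move monotonically along $S_k$. After $J_k$ steps they have moved by $-\theta_{J_k}(\alpha_k/L_{\rho_k})c_k=-c_k$, as required.
\end{proof}

\section{Comparison with other augmented Lagrangian complexity results}
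The IFAL method of \cite{PNT} uses the decreasing tolerances $\delta_k=\eps/(2(k+3))$. Summing its inner estimates gives a bound of order $D\sqrt{L_\rho}\,(R/\rho)^{3/4}\eps^{-5/4}$. Theorem \ref{th:cost} improves this by a factor $\sqrt R$, without knowledge of $R$. Theorem \ref{th:costlower} shows that the exponent $5/4$ and the new dependence on the data are optimal. Since $C(\bar\rho)\ge(M/\eps)(R/(\bar\rho\eps))^{1/4}$, it also shows that, for small $\eps$ and large $m$, a total charge $\mathcal O(M/\eps)$ requires penalties of order at least $R/\eps$. The large penalties used in \cite{PNT,NPG} are thus unavoidable in this model.

Bounds of order $1/\eps$, in some cases with a logarithmic factor, are known for several other AL methods \cite{Xu,BurLia,SGW}, including for KKT criteria that we do not treat. They concern schedules designed together with the method. Corollary \ref{cor} concerns every schedule and every outer scheme.

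The closest lower bound is that of Devolder, Glineur and Nesterov \cite{DGN}. They prove that acceleration must accumulate errors for an oracle with fixed accuracy and smoothness. Their intermediate methods \cite{DGN2} give the corresponding trade-off, which agrees with the inner minimum in \eqref{worth} for a constant schedule. For exact subproblems, G\"uler \cite{Gul} obtained a dual error of order $R^2/(\sum_k\sqrt{\rho_k})^2$, which corresponds to the term $\sqrt{\rho\eps/R}$. The term $\eps^2/M^2$ is the classical subgradient rate. Our results show that these three rates combine additively, call by call and in any order, for primal accuracy, and that no adaptive mixture does better.

Tolerances are optimized against a cost model in \cite{MAB,VDG}, starting from the upper bound of a given algorithm. Paing and Jacot \cite{PaiJac} obtain minimax costs for gradient oracles whose accuracy is expensive. In our model a call has a second parameter, the penalty, which changes both its price and the information it carries.

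\section{Concluding remarks}
We have found the worth of an inexact AL subproblem up to absolute constants, which we did not try to optimize. It characterizes the usable schedules and gives the optimal number of projections under a bound on the penalty.

The lower bounds concern schemes that use the standard subproblem as a black box. They do not cover methods that add a proximal term, choose the starting point of the inner solver, or project onto $U$ directly. Methods of the last kind reach $\mathcal O(1/\eps)$ with no large penalty \cite{ChaPoc}. Also, for general schedules our characterization is sharp for the criterion $(R\eps,\eps)$. For the criterion $(\eps,\eps)$ with large $R$, Theorem \ref{th:mono} counts only the calls with $\delta_k\le\eps/4$ and loses a factor of order $\ln R$. We have removed this loss for the total number of projections with $\bar\rho\le1/\eps$, but not for every schedule.

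\begin{thebibliography}{99}\small
\bibitem{BecTeb} A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009).
\bibitem{BGP} G. Braun, C. Guzm\'an and S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, IEEE Trans. Inf. Theory 63 (2017).
\bibitem{BurLia} M. X. Burns and J. Liang, Improved analysis of restarted accelerated gradient and augmented Lagrangian methods via inexact proximal point frameworks, arXiv:2602.17878.
\bibitem{ChaPoc} A. Chambolle and T. Pock, On the ergodic convergence rates of a first-order primal-dual algorithm, Math. Program. 159 (2016).
\bibitem{DGN} O. Devolder, F. Glineur and Yu. Nesterov, First-order methods of smooth convex optimization with inexact oracle, Math. Program. 146 (2014).
\bibitem{DGN2} O. Devolder, F. Glineur and Yu. Nesterov, Intermediate gradient methods for smooth convex problems with inexact oracle, CORE Discussion Paper 2013/17.
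\bibitem{Gru} B. Gr\"unbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960).
\bibitem{Gul} O. G\"uler, New proximal point algorithms for convex minimization, SIAM J. Optim. 2 (1992).
\bibitem{Jag} M. Jaggi, Revisiting Frank--Wolfe: projection-free sparse convex optimization, ICML (2013).
\bibitem{LanMon} G. Lan and R. D. C. Monteiro, Iteration-complexity of first-order augmented Lagrangian methods for convex programming, Math. Program. 155 (2016).
\bibitem{MAB} P. Machart, S. Anthoine and L. Baldassarre, Optimal computational trade-off of inexact proximal methods, arXiv:1210.5034.
\bibitem{NPG} I. Necoara, A. Patrascu and F. Glineur, Complexity of first order inexact Lagrangian and penalty methods for conic convex programming, arXiv:1506.05320.
\bibitem{NOR} A. Nemirovski, S. Onn and U. G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010).
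\bibitem{NemYud} A. Nemirovski and D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983).
\bibitem{Nes} Yu. Nesterov, Excessive gap technique in nonsmooth convex minimization, SIAM J. Optim. 16 (2005).
\bibitem{OuyXu} Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, arXiv:1808.02901.
\bibitem{PaiJac} A. Paing and A. Jacot, Convex optimization is free when accuracy is expensive, arXiv:2609.35418.
\bibitem{PNT} A. Patrascu, I. Necoara and Q. Tran-Dinh, Adaptive inexact fast augmented Lagrangian methods for constrained convex optimization, arXiv preprint (May 2015).
\bibitem{Roc} R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, Math. Oper. Res. 1 (1976).
\bibitem{SGW} A. Sujanani, S. Ghadimi and H. Wolkowicz, Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods, arXiv:2608.03170.
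\bibitem{VDG} G. Van Dessel and F. Glineur, Optimal inexactness schedules for tunable oracle based methods, arXiv:2309.07787.
\bibitem{Xu} Y. Xu, Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming, arXiv:1711.05812.
\bibitem{Xu2} Y. Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, arXiv:2010.02282.
\end{thebibliography}
\end{document}
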